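# Conjunctions of Two Unate DNF Formulas: A Direct Learning Algorithm and a Short Hardness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal R^2$ be the class of conjunctions of two unate DNF formulas. Feigelson and Hellerstein proved that polynomially many membership and proper equivalence queries suffice to learn $\mathcal R^2$, and that polynomial time suffices exactly when P = NP. We give a short, elementary proof of both statements. In place of certificates and the general theory of polynomial-query learnability, we use an explicit algorithm. It guesses the orientations of the two formulas and turns each failed guess into a constraint on later guesses. A single lemma shows that only polynomially many constraints can arise. Hardness follows by running a learner against a fixed set of test points. The only outside result we need is the NP-completeness of Set Splitting. As a by-product, we obtain functions that have no formula in $\mathcal R^2$ but need exponentially large certificates of this fact.

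## 1 Introduction

### 1.1 Overview

A class of formulas may be hard to learn because queries reveal too little about the target, or because good queries are hard to compute. Feigelson and Hellerstein [6] showed that $\mathcal R^2$ is a natural class for which only the second obstacle is present. Their main theorem has two parts.

1. $\mathcal R^2$ is properly learnable with polynomially many membership and equivalence queries of polynomial size. So is $\mathcal D^2$, which represents the same functions by DNF formulas.
2. $\mathcal R^2$ is properly learnable with these queries in polynomial time if and only if P = NP.

These are Theorems 2 and 4 of [6]. We prove them as Theorems 1 and 2 below.

The proof of the first part in [6] is indirect. It rests on the theorem of Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins [8] that polynomial-query learnability is equivalent to the existence of polynomial-size certificates. A projection argument separates two kinds of functions, and certificates are built for each. The harder kind requires a classification of minimal obstructions and three families of test points. The second part uses two more general theorems: learnability with a $\Sigma_4^p$ oracle [8], and a hardness criterion of Pillaipakkamnatt and Raghavan [10]. Applying the criterion takes an equivalence-testing algorithm and two successive reductions.

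Our proof uses none of these general theorems. Section 3 gives a four-step learning algorithm whose only expensive operation is solving a CNF satisfiability instance. This one algorithm proves both the query bound and polynomial-time learnability when P = NP. Section 4 proves the converse by one reduction, with no equivalence test.

Section 5 is not needed for the main theorem. It reuses the functions of Section 4 to replace the BCH code construction of [6], and raises the resulting lower bound on certificate size from $n^{\Omega(\log n)}$ to $2^{\Omega(n)}$. We do not treat the extensions to three or more unate formulas in the appendix of [6].

### 1.2 Relation to earlier work

The closest work is [6], and we know of no other proof of its main theorem. We borrow three ideas from it, although we invoke none of its results:

- the notion of a *suitable triple*;
- the observation that a minimal triple is governed by the literals on which two terms of the target disagree;
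- the hard functions of Section 4, which are essentially what its two reductions produce when composed.

Our main step is Lemma 2. It uses membership queries to bring any suitable triple into a normal form, so that triples can drive a learning algorithm directly.

The inner loop of our algorithm is Bshouty's algorithm for a known monotone basis [4], which extends Angluin's algorithm for monotone DNF [2]. The outer loop follows the familiar practice of giving a satisfiability solver one new clause after each failed guess. Proving hardness by simulating a proper query learner follows Aizenstein, Hegedűs, Hellerstein, and Pitt [1] and Pillaipakkamnatt and Raghavan [10]. Answering equivalence queries from a sample is also a standard device (see [2]). Section 5 uses Erdős's random coloring argument [5].

Among related results, Köbler and Lindner [9] lowered the oracle in the general theorem of [8] to $\Sigma_2^p$. For $\mathcal R^2$, our algorithm needs only an NP oracle. Arias, Feigelson, Khardon, and Servedio [3] developed the certificate method for monotone, unate, and Horn formulas.

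## 2 Preliminaries

### 2.1 Basic Definitions

Fix $n$ Boolean variables. A *term* is a set of literals containing no complementary pair. We identify an *assignment* with the set of $n$ literals that it makes true, so an assignment $a$ satisfies a term $T$ iff $T\subseteq a$. A *DNF formula* is a disjunction of terms. The empty term is the constant 1 and the empty disjunction is the constant 0. An assignment $a$ is *positive* for $f$ if $f(a)=1$, and *negative* otherwise.

For a literal $\ell$, the *neighbor* $a^\ell$ is obtained from $a$ by flipping the variable of $\ell$. For a set $A$ of literals, let $\neg A=\{\neg\ell:\ell\in A\}$. If $a$ and $b$ are assignments, then $b\setminus a$ consists of the literals that become true in passing from $a$ to $b$, and $a\setminus b=\neg(b\setminus a)$. For any assignments $a,b,u$,

$$a\cap u\subseteq b\quad\Longleftrightarrow\quad b\setminus a\subseteq u, \tag{1}$$

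since each side says that $a\setminus b$ is disjoint from $u$.

### 2.2 Query Learning

A learner for a class $\mathcal F$ of formulas is a deterministic algorithm that must output a formula in $\mathcal F$ for an unknown target function $f$ representable in $\mathcal F$. It is given the variables of $f$. A *membership query* on $a$ returns $f(a)$. An *equivalence query* on $h\in\mathcal F$ returns either "yes," meaning $h\equiv f$, or a *counterexample* $a$ with $h(a)\ne f(a)$. All learning in this paper is proper, that is, hypotheses always lie in $\mathcal F$.

The *size* of a formula is its total number of terms. Let $s$ be the least size of a formula in $\mathcal F$ for $f$. The class is *polynomial-query learnable* if some learner keeps the number of queries and the sizes of its hypotheses polynomial in $n$ and $s$. It is *polynomial-time learnable* if some learner runs in time polynomial in $n$ and $s$.

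### 2.3 The classes $\mathcal R^2$ and $\mathcal D^2$, and suitable triples

An assignment $u$ is an *orientation* of a DNF formula if every term of the formula is a subset of $u$. (This is the complement of the convention in [6].) A DNF formula is *unate* if it has an orientation.

The class $\mathcal R^2$ consists of the formulas $G\wedge H$ with $G$ and $H$ unate DNF formulas. A single unate DNF formula is also allowed, and is read as $G\wedge 1$. The class $\mathcal D^2$ consists of all DNF formulas equivalent to a member of $\mathcal R^2$. Multiplying out a formula of size $s$ in $\mathcal R^2$ gives a formula of size at most $s^2$ in $\mathcal D^2$.

Let $u$ and $v$ be assignments. A triple $(p,q,r)$ of assignments is *suitable for $(u,v)$*, with respect to $f$, if

$$f(p)=f(r)=1,\qquad f(q)=0,\qquad q\setminus p\subseteq u,\qquad q\setminus r\subseteq v.$$

We allow $p=r$.

**Lemma 1** *If $f\equiv G\wedge H$, where $G$ has orientation $u$ and $H$ has orientation $v$, then $f$ has no suitable triple for $(u,v)$.*

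**Proof:** Suppose $(p,q,r)$ is one. Some term of $G$ is contained in $p\cap u$, and hence in $q$ by (1). Likewise, some term of $H$ is contained in $r\cap v\subseteq q$. So $f(q)=1$, a contradiction. ∎

## 3 An explicit algorithm learns $\mathcal R^2$ with polynomially many queries

The *pattern* of a triple $(p,q,r)$ is the pair $(q\setminus p,\ q\setminus r)$. A pattern $(A,B)$ *excludes* $(u,v)$ if $A\subseteq u$ and $B\subseteq v$. A triple that is suitable for one pair is suitable for exactly the pairs that its pattern excludes. By Lemma 1, its pattern never excludes the orientations of a correct formula.

We now show that polynomially many patterns are enough. Fix a DNF formula $F$ for the target $f$, with $t$ terms. This formula is used only in the analysis. Let $\Pi$ be the set of all pairs $(\{\ell\},B)$ in which $\ell$ is a literal and either $B$ consists of one literal, or

$$B=(T\cap\neg T')\setminus\{\neg\ell\}\quad\text{for some terms } T,T' \text{ of } F. \tag{2}$$

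Then $|\Pi|\le 2n(2n+t^2)$.

**Lemma 2** *Given $(u,v)$ and a suitable triple for it, one can find a suitable triple for $(u,v)$ whose pattern lies in $\Pi$, using $O(n^2)$ membership queries and time polynomial in $n$.*

**Proof:** Let $(p,q,r)$ be the given triple.

*Stage 1: make $p$ and $q$ neighbors.* Walk from $p$ to $q$ by making the literals of $q\setminus p$ true one at a time, taking those that belong to $v$ first. The walk starts at a positive assignment and ends at a negative one, so some step goes from a positive $p'$ to a negative $q'$. Let $\ell\in u$ be the literal made true in that step.

If $\ell\in v$, then $(p',q',p')$ is suitable. If $\ell\notin v$, then by the order of the walk no literal of $q\setminus q'$ is in $v$. Hence $q'\setminus q\subseteq v$, and

$$q'\setminus r\ \subseteq\ (q'\setminus q)\cup(q\setminus r)\ \subseteq\ v,$$

so $(p',q',r)$ is suitable. In either case, rename the new triple $(p,q,r)$. It has $q\setminus p=\{\ell\}$.

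*Stage 2: shrink $B=q\setminus r$.* While $|B|\ge2$ and there is an $m\in B$ for which one of $q^m,r^m,p^m$ is positive, replace the triple by

$$\begin{cases}
(p,\,q,\,q^m)&\text{if } q^m \text{ is positive; otherwise}\\
(p,\,q,\,r^m)&\text{if } r^m \text{ is positive; otherwise}\\
(p^m,\,q^m,\,r).
\end{cases}$$

In the last case $m\ne\ell$, because $q^m$ is negative while $q^\ell=p$ is positive. So the new pattern is $(\{\ell\},\{m\})$ in the first case and $(\{\ell\},B\setminus\{m\})$ in the other two. The triple stays suitable and $B$ shrinks. Thus there are at most $n$ rounds, each using at most $3n$ queries.

*The final pattern is in $\Pi$.* The set $B$ is nonempty because $q\ne r$. If $|B|=1$ we are done. Otherwise $q^m,r^m,p^m$ are negative for every $m\in B$. Choose terms $T\subseteq p$ and $T'\subseteq r$ of $F$. We verify (2).

Let $m\in B$. Then $m\neq\neg\ell$, since both $m$ and $\ell$ lie in $q$. Also $m\ne\ell$, since $q^m$ is negative. So $m\in p$. As $p$ satisfies $T$ and $p^m$ does not, $m\in T$. Similarly, $\neg m\in r$ and $r^m$ is negative, so $\neg m\in T'$.

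Conversely, suppose $m\in T$, $\neg m\in T'$, and $m\neq\neg\ell$. Then $m\in p\setminus\{\neg\ell\}\subseteq q$ and $m\notin r$, so $m\in B$. ∎

The learning algorithm keeps a list $L$ of patterns, initially empty.

**Algorithm**

1. Choose a pair $(u,v)$ that no pattern in $L$ excludes. Let $G$ and $H$ be empty DNF formulas.
2. Ask the equivalence query $G\wedge H$. If the answer is "yes," output $G\wedge H$ and halt.
3. Suppose the counterexample is a positive assignment $a$, and $G(a)=0$. As long as $a^\ell$ is positive for some $\ell\in a\cap u$, replace $a$ by $a^\ell$. Then add the term $a\cap u$ to $G$, storing $a$ with it. If instead $G(a)=1$, then $H(a)=0$; do the same with $H$ and $v$. Go to Step 2.
4. Suppose the counterexample is a negative assignment $q$. Then $q$ satisfies a term $p\cap u$ of $G$ and a term $r\cap v$ of $H$, where $p$ and $r$ are stored positive assignments. By (1), $(p,q,r)$ is suitable for $(u,v)$. Apply Lemma 2, add the resulting pattern to $L$, and go to Step 1.

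**Theorem 1** *Both $\mathcal R^2$ and $\mathcal D^2$ are polynomial-query learnable. Moreover, both are learnable in polynomial time with an NP oracle.*

**Proof:** Let $f$ be the target, and let $F$ be a smallest DNF formula for it. For either class, $t\le s^2$.

Step 1 can always be carried out. Indeed, $f$ has a formula in $\mathcal R^2$, and by Lemma 1 the orientations of that formula are never excluded.

The pattern added in Step 4 excludes the current pair $(u,v)$, so it was not already in $L$. It belongs to $\Pi$. Hence Step 1 is executed at most $|\Pi|+1$ times.

Now consider a term $a\cap u$ added to $G$ in Step 3. Each replacement removes a literal from $a\cap u$, so there are at most $n$ replacements, and the original counterexample satisfies the final term. That counterexample did not satisfy $G$, so the term is new. Let $T\subseteq a$ be a term of $F$. Every $\ell\in a\cap u$ lies in $T$, since otherwise $a^\ell$ would be positive. Therefore $a\cap u=T\cap u$. It follows that, after each execution of Step 1, $G$ receives at most $t$ terms. The same holds for $H$.

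The algorithm therefore halts, with a correct formula, after at most

$$(|\Pi|+1)(2t+1)$$

equivalence queries. Each is followed by $O(n^2)$ membership queries. Every hypothesis is in $\mathcal R^2$ and has size at most $2t$. To learn $\mathcal D^2$, multiply out each hypothesis, which gives at most $t^2$ terms.

Everything outside Step 1 takes polynomial time. Step 1 asks for a satisfying assignment of a CNF formula whose $2n$ variables describe $u$ and $v$. It has one clause for each $(A,B)\in L$, saying that some literal of $A$ is false in $u$ or some literal of $B$ is false in $v$. With an NP oracle, we find such an assignment by fixing one variable at a time. ∎

## 4 Polynomial-time learning of $\mathcal R^2$ is equivalent to P = NP

We reduce from the following problem, which is NP-complete [7, problem SP4].

**Set Splitting**

*Instance:* A family $\mathcal C$ of subsets of a finite set $S$, each with at least two elements.

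*Question:* Is $\mathcal C$ *splittable*? That is, can $S$ be colored red and blue so that every $C\in\mathcal C$ contains both colors?

Give each $C\in\mathcal C$ a *tag* $w_C\in\{0,1\}^k$, so that the tags are distinct and all have the same number of ones. Let $\chi_C\in\{0,1\}^S$ be the characteristic vector of $C$. Define $f_{\mathcal C}$, on the variables $x_j$ ($j\in S$) and $y_1,\dots,y_k$, to be the function whose positive assignments, written as bit vectors, are

$$(\vec 0,\,w_C)\quad\text{and}\quad(\chi_C,\,w_C),\qquad C\in\mathcal C.$$

Let $Z$ consist of these positive assignments and all their neighbors.

**Lemma 3** *If $\mathcal C$ is splittable, then $f_{\mathcal C}$ has a formula in $\mathcal R^2$ of size at most $4|\mathcal C|$.*

**Proof:** Let $u$ consist of $x_j$ for each red $j$, $\neg x_j$ for each blue $j$, and $y_1,\dots,y_k$. For distinct positive assignments $p$ and $r$, we have $r\setminus p\not\subseteq u$. Indeed, if their tags differ, then $r\setminus p$ contains some $\neg y_i$. If both have tag $w_C$, then $r\setminus p$ is $\{x_j:j\in C\}$ or $\{\neg x_j:j\in C\}$, and $C$ contains both colors.

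Let
$$h=\Big(\bigvee_{p\text{ positive}}(p\cap u)\Big)\wedge\Big(\bigvee_{r\text{ positive}}(r\cap\neg u)\Big).$$

Every positive assignment satisfies $h$. Conversely, suppose $q$ satisfies $h$. By (1), there are positive $p$ and $r$ with $q\setminus p\subseteq u$ and $q\setminus r\subseteq\neg u$. Then $r\setminus p\subseteq(r\setminus q)\cup(q\setminus p)\subseteq u$, so $r=p$. Now $q\setminus p\subseteq u\cap\neg u=\emptyset$, so $q=p$ is positive. Thus $h\equiv f_{\mathcal C}$. ∎

**Lemma 4** *If some $h\in\mathcal R^2$ agrees with $f_{\mathcal C}$ on $Z$, then $\mathcal C$ is splittable.*

**Proof:** Let $u$ and $v$ be orientations of the two DNF formulas in $h$. Color $j$ red if $x_j\in u$, and blue otherwise. Suppose some $C\in\mathcal C$ has only one color. Then the two positive assignments with tag $w_C$ can be named $p$ and $r$ so that $r\setminus p\subseteq u$. We have $h(p)=h(r)=1$. Since $|C|\ge2$, we also have $h(p^\ell)=f_{\mathcal C}(p^\ell)=0$ for every $\ell\in r\setminus p$.

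If some $\ell\in r\setminus p$ lies in $v$, then $(p,p^\ell,p)$ is suitable for $(u,v)$ with respect to $h$. Otherwise $p\setminus r\subseteq v$, and $(p,p^\ell,r)$ is suitable for any $\ell\in r\setminus p$. Both cases contradict Lemma 1. ∎

**Theorem 2** *The class $\mathcal R^2$ is polynomial-time learnable with membership and proper equivalence queries if and only if* P = NP.

**Proof:** If P = NP, the oracle in Theorem 1 can be replaced by a polynomial-time algorithm.

Conversely, suppose a learner runs in time $\tau(n,s)$, where $\tau$ is a nondecreasing polynomial. Given an instance $(S,\mathcal C)$ of Set Splitting, use the unit vectors of length $|\mathcal C|$ as tags. Run the learner on $n=|S|+|\mathcal C|$ variables for at most $\tau(n,4|\mathcal C|)$ steps, answering membership queries according to $f_{\mathcal C}$.

Whenever the learner queries or outputs a formula $h\in\mathcal R^2$, compare $h$ with $f_{\mathcal C}$ on $Z$. If they agree, accept. If they disagree and $h$ was a query, return a point of disagreement as the counterexample. Reject if the learner halts or runs out of time before we accept, or if it produces a formula outside $\mathcal R^2$.

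This takes polynomial time, because $|Z|\le2|\mathcal C|(n+1)$ and membership in $\mathcal R^2$ is a syntactic check. If we accept, then $\mathcal C$ is splittable by Lemma 4. If $\mathcal C$ is splittable, then by Lemma 3 the function $f_{\mathcal C}$ is a legal target of size at most $4|\mathcal C|$, and every answer we give is correct for it. Unless we accept earlier, the learner outputs a formula equivalent to $f_{\mathcal C}$ within the time limit, and we accept then. Hence Set Splitting is in P, and P = NP. ∎

## 5 Certificates for functions outside $\mathcal R^2$

Suppose $f$ has no formula in $\mathcal R^2$. A set $Y$ of assignments is a *certificate* of this fact if no formula in $\mathcal R^2$ agrees with $f$ on $Y$.

**Theorem 3** *For every $d\ge2$, there is a function on $n=4d-2$ variables that has no formula in $\mathcal R^2$, and for which every certificate of this fact contains at least $2^{d-1}=2^{(n-2)/4}$ assignments.*

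**Proof:** Let $|S|=2d-1$, let $\mathcal C$ consist of all $d$-element subsets of $S$, and use the tags $w_C=\chi_C$. Every coloring of $S$ has $d$ elements of one color, so $\mathcal C$ is not splittable. By Lemma 4, $f_{\mathcal C}$ has no formula in $\mathcal R^2$.

Let $Y$ be a set of fewer than $2^{d-1}$ assignments. Let $\mathcal C'$ consist of the sets in $\mathcal C$ whose tag is the $y$-part of some assignment in $Y$. Then $|\mathcal C'|<2^{d-1}$, and $f_{\mathcal C'}$, defined with the same tags, agrees with $f_{\mathcal C}$ on $Y$.

A uniformly random coloring makes a given $d$-element set monochromatic with probability $2^{1-d}$. By the union bound, $\mathcal C'$ is splittable. By Lemma 3, $f_{\mathcal C'}$ has a formula in $\mathcal R^2$, so $Y$ is not a certificate. ∎
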